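\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,parskip,booktabs,cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\real}{\mathbb{R}}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\br}{\mathbf{r}}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\mult}{mult}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{A Conservation Law for the Internal Stability of\\Distributed Optimization Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A distributed optimization algorithm has many implementations that produce the same iterates from rest. Some reach the optimizer only when initialized correctly, and others have states that grow without bound. We ask which linear time-invariant algorithms can be freed of both defects, and at what price. The answer is given by an index, which counts the pairs of poles of the consensus estimator that leave $z=1$ like the square root of the Laplacian eigenvalue. In every implementation, the number of initialization constraints plus the number of unbounded modes is at least the index. Conversely, under a mild condition, every way of splitting the index between the two is attained with the least possible communication. We then prove that index zero forces a convergence time at least quadratic in the inverse spectral gap. An algorithm with network-independent parameters can therefore have any two, but never all three, of self-healing, bounded states, and a convergence time linear in the inverse gap.
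\end{abstract}

\section{Introduction}

Suppose that a network of $n$ agents is to solve
\[
  \underset{y}{\text{minimize}}\quad \sum_{i=1}^n f_i(y),
\]
where only agent $i$ can evaluate $\nabla f_i$ and messages travel only along the edges of the network. Two properties are desirable when such a computation runs for a long time. It should be \emph{self-healing}, meaning that it finds the optimizer from every initial state and hence recovers from faults. Its internal states should also stay bounded.

Van Scoy and Lessard \cite{decomp} decomposed linear time-invariant (LTI) algorithms for this problem into an optimization method and a second-order consensus estimator. They noted that the resulting implementation has an unbounded signal, and they removed it when the estimator factors as in \cite{han}, which is not always possible. They also noted that filtering the messages changes the estimator without changing its closed-loop map. Donato Ridgley, Freeman, and Lynch \cite{heal} had used such a filter to make algorithms in the two-state SVL template \cite{SVL} self-healing, at the cost of a state that grows linearly. They describe this trade-off as fundamental for methods that communicate one variable, and they leave algorithms outside the template for future work. Particular methods that communicate two variables have both properties \cite{wang,bin,tutorial}, and related questions have been studied for average consensus \cite{plp,kia}. Separately, the rate bounds for gradient tracking involve the square of the spectral gap where those for EXTRA involve the gap itself \cite{alghunaim}, and exact rates for two tracking methods were derived recently \cite{tian}.

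We show that these phenomena are governed by a single integer $\iota$, the \emph{index} of the consensus estimator. If an implementation needs $p$ initialization constraints and has $q$ unbounded modes, then
\[
  p+q\ \ge\ \iota,
\]
however much memory and communication it uses (Theorem~\ref{thm:lower}). Under a mild condition, every pair with $p+q=\iota$ is attained with the least possible communication (Theorem~\ref{thm:upper}). Thus either defect can be removed, whether or not the estimator factors, and both can be removed exactly when $\iota=0$. The self-healing implementation heals in finite time for arbitrary objective functions (Proposition~\ref{prop:heal}).

Index zero has a price, since it forces a closed-loop pole within $O(\lambda^2)$ of the unit circle, where $\lambda$ is the spectral gap (Theorem~\ref{thm:slow}). The quadratic dependence seen in gradient tracking is therefore shared by \emph{every} self-healing LTI algorithm with bounded states. On a ring with fixed weights, each such algorithm needs $\Omega(n^4)$ iterations per digit of accuracy, whereas EXTRA needs $O(n^2)$.

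\paragraph{Notation.} Agents are indexed by subscripts and time by superscripts. Bold symbols stack all agents, and a bar denotes their average. We call a polynomial \emph{Schur}, or a rational function \emph{stable}, when its roots, or its poles, lie in $|z|<1$. Throughout, $\zeta=z-1$. For a polynomial in $z$, $\ord$ is its order of vanishing at $z=1$. For a polynomial in $(z,\lambda)$, $\mult$ is the least total degree of its monomials in $(\zeta,\lambda)$.

\paragraph{Assumption.} The decision variable is scalar; in higher dimensions, our constructions act on each coordinate. The network is fixed. Unless stated otherwise, it is also connected and undirected, so its Laplacian $L$ is positive semidefinite with a simple zero eigenvalue.

\section{Preliminaries}

We first separate an algorithm from its implementations. We then define the two defects of an implementation and the index of an algorithm.

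\subsection{Algorithms and implementations}

An \emph{implementation} with $s$ states and $m$ communicated variables is a real system
\begin{equation}\label{eq:impl}
  \bmat{x_i^{t+1}\\ y_i^t\\ w_i^t}
  =\bmat{A&B&B_v\\ C&D&D_v\\ C_w&D_w&0}\bmat{x_i^t\\ u_i^t\\ v_i^t},
  \qquad u_i^t=\nabla f_i(y_i^t),\qquad v_i^t=\sum_{j=1}^n L_{ij}\,w_j^t,
\end{equation}
where $x_i^t\in\real^s$, $w_i^t\in\real^m$, and either $D_v=0$ or $D_w=0$. These are the causality conditions of \cite{decomp}. Along an eigenvector of $L$ with eigenvalue $\lambda$, we have $v=\lambda w$, and the map from $u$ to $y$ is
\begin{equation}\label{eq:h}
  h(z,\lambda)=D+C_\lambda(zI-A_\lambda)^{-1}B_\lambda,\qquad
  \bmat{A_\lambda&B_\lambda\\ C_\lambda&D}=\bmat{A&B\\ C&D}+\lambda\bmat{B_v\\ D_v}\bmat{C_w&D_w}.
\end{equation}
Implementations with the same $h$ generate the same iterates from the zero state, for all objective functions. As in \cite{canform}, we regard them as one algorithm. Transposing the matrix in \eqref{eq:impl}, for instance, gives another implementation of $h$.

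\begin{definition}\label{def:alg}
A function $h$ of the form \eqref{eq:h} is an \emph{algorithm} if the following hold for some $\delta>0$.
\begin{enumerate}
\item[(i)] $h(z,0)$ has a pole at $z=1$, and $(z-1)\,h(z,0)$ is stable.
\item[(ii)] $h(\cdot,\lambda)$ is stable and vanishes at $z=1$ whenever $0<\lambda\le\delta$.
\item[(iii)] $1-\epsilon h(\cdot,\lambda)$ has no zeros in $|z|\ge1$ whenever $0\le\lambda\le\delta$ and $0<\epsilon\le\delta$.
\end{enumerate}
\end{definition}

These are the conditions of \cite[Lemma~3]{decomp}, imposed only at the eigenvalues that undirected networks can have. They guarantee convergence from rest on the \emph{test functions} $f_i(y)=\frac\epsilon2(y-y_i^\star)^2$, whose optimizer $y^\star$ is the average of the $y_i^\star$.

Let $\Delta=\det(zI-A_\lambda)$. Then
\[
  \Delta h=\det\bmat{zI-A_\lambda&-B_\lambda\\ C_\lambda&D}.
\]
The last row or column of this matrix is constant, and $\lambda$ multiplies a matrix of rank at most $m$. So $\Delta$ and $\Delta h$ have total degree at most $s$ and degree at most $m$ in $\lambda$. Write $h=N/Q$ in lowest terms, and let $b$ be the larger of the degrees of $N$ and $Q$ in $\lambda$. For some polynomial $E$,
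\begin{equation}\label{eq:E}
  \Delta=EQ,\qquad \Delta h=EN,\qquad \deg_\lambda E\le m-b.
\end{equation}
In particular, every implementation communicates at least $b$ variables. Let $a$ be the total degree of $Q$. Since $\Delta$ contains the monomial $z^s$, we may write
\begin{equation}\label{eq:deg}
  Q=\sum_{j=0}^b Q_j(z)\lambda^j,\qquad N=\sum_{j=0}^b N_j(z)\lambda^j,\qquad \deg Q_j,\ \deg N_j\le a-j,
\end{equation}
where $Q_0$ is monic of degree $a$ and $b\le a$.

Coprime polynomials in two variables have finitely many common zeros. We shrink $\delta$ so that $N$ and $Q$ have none with $0<\lambda\le\delta$, and so that $\delta\le1$ and $\delta|D|<1$. Then $Q$ and $Q-\epsilon N$ are Schur in $z$ for all $\lambda,\epsilon\in(0,\delta]$.

\subsection{Initialization and drift}

Fix $\epsilon\in(0,\delta]$ and run an implementation on the test functions. Averaging over the agents eliminates $v$ and leaves
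\[
  \bar x^{t+1}=A\bar x^t+B\bar u^t,\qquad \bar y^t=C\bar x^t+D\bar u^t,\qquad \bar u^t=\epsilon\,(\bar y^t-y^\star).
\]
The trajectory depends linearly on $(\bar x^0,y^\star)\in\real^{s+1}$.

\begin{definition}
Let $U\subset\real^{s+1}$ be the subspace on which $\bar y^t\to y^\star$, and let $V\subset U$ be the subspace on which $\bar x^t$ is also bounded. The \emph{type} of the implementation is $(p,q)$, where
\[
  p=s+1-\dim U\qquad\text{and}\qquad q=\dim U-\dim V.
\]
\end{definition}

Every pair $(0,y^\star)$ lies in $U$. So $p$ is the number of linear constraints that the average initial state must satisfy, and $q$ is the number of modes that can still grow when it does. Self-healing requires $p=0$, and bounded states require $q=0$. The type is controlled by the Jordan structure of $A$. Let $d(A)$ be the algebraic multiplicity of the eigenvalue $1$ minus its geometric multiplicity.

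\begin{lemma}\label{lem:type}
Every implementation of an algorithm satisfies $p+q\ge d(A)$. If all eigenvalues of $A$ other than $1$ lie in $|z|<1$, then $p+q=d(A)$, and $p+1$ is the order of the pole of $C(zI-A)^{-1}$ at $z=1$.
\end{lemma}

\begin{proof}
With $\epsilon'=\epsilon/(1-\epsilon D)$, the pair $(\bar x^t,y^\star)$ evolves by the matrix
\[
  M=\bmat{A+\epsilon'BC&-\epsilon'B\\ 0&1},\qquad
  \det(zI-M)=\det(zI-A)\,\frac{(z-1)\bigl(1-\epsilon h(z,0)\bigr)}{1-\epsilon D}.
\]
By Definition~\ref{def:alg}, the fraction has no zeros or poles in $|z|\ge1$. So $M$ and $A$ have the same eigenvalues there, with the same algebraic multiplicities. Let $W$ and $W_A$ be their generalized eigenspaces for the eigenvalue $1$.

The trajectories in $W$ are those that are polynomial in $t$. Such a trajectory is in $U$ exactly when $\bar u^t\equiv0$, which means that $\bar x^0\in W_A$ and $CA^t\bar x^0\equiv y^\star$. It is in $V$ exactly when it is also constant, which means that $A\bar x^0=\bar x^0$ and $y^\star=C\bar x^0$. Hence $V\cap W$ has codimension $d(A)$ in $W$, and $p+q\ge d(A)$.

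If the other eigenvalues lie in $|z|<1$, then $V$ contains a complement of $W$. So $p+q=d(A)$, and $p$ is the codimension of $U\cap W$ in $W$. The sequences $CA^tx$ with $x\in W_A$ form a shift-invariant space of polynomials. This space consists of all polynomials of degree less than $k$, where $k$ is the order of the pole of $C(zI-A)^{-1}$, and $k\ge1$ by condition (i). The constants have codimension $k-1$ in it, so $p=k-1$.
\end{proof}

\subsection{The index}

\begin{definition}
Let $\nu=\ord Q_0$ and $\mu=\mult Q$. The \emph{index} of the algorithm is $\iota=\nu-\mu$.
\end{definition}

Condition (ii) shows that $\zeta$ divides $N$, and condition (i) shows that $\ord N_0=\nu-1$. Thus $\nu\ge2$. Coprimeness gives $Q(1,\lambda)\not\equiv0$, and so $1\le\mu\le b$. The index has the following interpretation.

\begin{lemma}\label{lem:poles}
As $\lambda\downarrow0$, exactly $2\iota$ of the $\nu$ poles of $h(\cdot,\lambda)$ that tend to $1$ form pairs
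\[
  z=1\pm\mathrm{i}\,\omega\sqrt\lambda+o(\sqrt\lambda),\qquad\omega>0,
\]
and the others are $1+O(\lambda)$. Moreover, $\iota\le\mu$ and $\ord Q_j\ge\nu-j-\min\{j,\iota\}$.
\end{lemma}

\begin{proof}
By the Newton--Puiseux theorem \cite[Ch.~2]{wall}, near $(z,\lambda)=(1,0)$ the polynomial $Q$ is a nonvanishing analytic function times $\prod_{k=1}^\nu(\zeta-\zeta_k(\lambda))$. Each $\zeta_k$ is a convergent series in a fractional power of $\lambda$, and continuing $\lambda$ around the origin permutes these series. None is identically zero, because $\zeta$ does not divide $Q$.

Let $c\lambda^\gamma$ be the leading term of some $\zeta_k$, and let $r$ be the denominator of $\gamma>0$ in lowest terms. By continuation, each product of $c$ with an $r$th root of unity is also a leading coefficient. All these products have nonpositive real part, since $Q(\cdot,\lambda)$ is Schur for small $\lambda>0$. If $r\ge2$, they sum to zero, so they are all imaginary and $r=2$. Therefore either $\gamma\ge1$, or $\gamma=\frac12$ and the root belongs to a pair of the stated form.

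Suppose there are $\iota'$ pairs. For generic $\theta$, the order of $Q(1+\theta\lambda,\lambda)$ in $\lambda$ is $\mu$, while the factorization gives $\iota'+(\nu-2\iota')$. Hence $\iota'=\iota$, and $2\iota\le\nu$ gives $\iota\le\mu$. The factorization also gives $Q(1+\theta\tau,\tau^2)=O(\tau^\nu)$ for every $\theta$. So each monomial $\zeta^l\lambda^j$ of $Q$ satisfies $l+2j\ge\nu$, in addition to $l+j\ge\mu=\nu-\iota$.
\end{proof}

The root-of-unity obstruction above is the one that destabilizes high-order consensus on large networks \cite{tegling}. In the decomposition of \cite{decomp}, $h$ is the closed-loop map of the estimator times an optimization method that does not depend on $\lambda$. Lemma~\ref{lem:poles} therefore shows that the index depends on the estimator alone. The numerator obeys a matching bound.

\begin{lemma}\label{lem:zeros}
Every algorithm satisfies $\ord N_j\ge\nu-1-j-\min\{j,\iota\}$.
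\end{lemma}

\begin{proof}
Let $0<\lambda\le\delta$. By conditions (ii) and (iii), the function $1-\delta h(\cdot,\lambda)$ is analytic on $|z|>1$, including at infinity, and omits $(-\infty,0]$. Its principal square root $g_\lambda$ has positive real part and is real on the real axis. Harnack's inequality in the variable $1/z$ gives
\[
  0<\frac{z-1}{z+1}\,g_\lambda(z)\le\frac{z_0-1}{z_0+1}\,g_\lambda(z_0)\qquad\text{for }1<z<z_0.
\]
As $\lambda\downarrow0$, the right side tends to $\frac{z_0-1}{z_0+1}\sqrt{1-\delta h(z_0,0)}$. This in turn tends to zero as $z_0\downarrow1$, because the pole of $h(\cdot,0)$ is simple. Consequently, $\zeta^2h(z,\lambda)\to0$ as $z\downarrow1$ and $\lambda\downarrow0$ jointly.

Since $N=hQ$, for every $\theta>0$ and as $\tau\downarrow0$ we obtain
\[
  N(1+\theta\tau,\tau)=o(\tau^{\mu-2})\qquad\text{and}\qquad N(1+\theta\tau,\tau^2)=o(\tau^{\nu-2}).
\]
So each monomial $\zeta^l\lambda^j$ of $N$ satisfies $l+j\ge\mu-1$ and $l+2j\ge\nu-1$.
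\end{proof}

\section{Conservation law}

Our first result says that no implementation has fewer defects than the index. It rests on the classical link between Jordan blocks and fractional powers in eigenvalue perturbation; see \cite{moro}.

\begin{theorem}\label{thm:lower}
If an algorithm of index $\iota$ has an implementation of type $(p,q)$, with any number of states and communicated variables, then $p+q\ge\iota$.
\end{theorem}

\begin{proof}
Let $g=\dim\ker(A-I)$. In a basis that begins with a basis of this kernel, the first $g$ columns of $zI-A_\lambda$ vanish at $(z,\lambda)=(1,0)$. Using \eqref{eq:E},
\[
  g\le\mult\Delta=\mult E+\mu\le\ord E(z,0)+\mu.
\]
The algebraic multiplicity of the eigenvalue $1$ is $\ord\Delta(z,0)=\ord E(z,0)+\nu$. Hence $d(A)\ge\nu-\mu$, and Lemma~\ref{lem:type} applies.
\end{proof}

Conversely, the two defects can be exchanged one for one. The only additional hypothesis excludes poles that approach the unit circle away from $z=1$ as $\lambda\downarrow0$.

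\begin{theorem}\label{thm:upper}
Let $h$ be an algorithm of index $\iota$, and suppose that $1$ is the only root of $Q_0$ on the unit circle. For all nonnegative integers with $p+q=\iota$, there is an implementation of type $(p,q)$ that communicates exactly $b$ variables and has the following properties on the test functions, whenever $\|L\|\le\delta$.
\begin{enumerate}
\item[(i)] From every initial state, $x_i^t-\bar x^t$ converges and $y_i^t-\bar y^t\to0$.
\item[(ii)] If $p=0$, the states grow at most linearly. If $\iota=0$, they converge.
\end{enumerate}
\end{theorem}

\begin{proof}
We build a chain of integrators separated by Laplacians and distribute the $\nu$ integrators along it. Let $k=p$ if $p\ge1$, and let $k=\min\{1,\iota\}$ if $p=0$. Set $e_0=\nu$ and
\[
  e_j=\max\bigl\{\nu-j-\min\{k+j-1,\iota\},\,0\bigr\},\qquad d_j=e_{j-1}-e_j,\qquad 1\le j\le b.
\]
Since $\iota\le\mu\le b$, we have $d_1=k+1$, $d_j\in\{1,2\}$ for $2\le j\le\mu$, and $e_j=0$ for $j\ge\mu$. Also $e_j\le a-j$. Lemmas~\ref{lem:poles} and~\ref{lem:zeros} give
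\begin{equation}\label{eq:orders}
  \ord Q_j\ge e_j\qquad\text{and}\qquad\ord N_j\ge e_j-1.
\end{equation}
Define $\phi_0=Q_0$, and for $1\le j\le b$ define $\phi_j=\zeta^{e_j}z^{a-j-e_j}$ and $\psi_j=\phi_{j-1}/\zeta^{e_j}$. Each agent runs the following \emph{chain}, in which subscripts label its communicated variables:
\begin{equation}\label{eq:chain}
\begin{gathered}
  v_0=u-\sum_{j=1}^b\frac{Q_j}{\phi_j}\,v_j,\qquad
  y=\sum_{j=1}^b\frac{N_{j-1}}{\zeta^{e_j}}\,\xi_j+\frac{N_b}{\phi_b}\,v_b,\\
  \psi_j\,\xi_j=v_{j-1},\qquad w_j=z^{a-j-e_j}\,\xi_j\qquad(1\le j\le b).
\end{gathered}
\end{equation}

\emph{The chain implements $h$.} By \eqref{eq:deg} and \eqref{eq:orders}, $Q_j/\phi_j$ and $N_b/\phi_b$ are polynomials in $z^{-1}$, and we realize them by delay lines. We realize stage $j$, the equation $\psi_j\xi_j=v_{j-1}$, in controllable companion form. Since $\deg\psi_j=a-j-e_j+1$, its first state is $\xi_j$ and its last is $w_j$. Each $N_{j-1}/\zeta^{e_j}$ is a polynomial of degree at most $\deg\psi_j$. So the chain has the form \eqref{eq:impl} with $D_w=0$. Setting $v_j=\lambda w_j$ gives $v_j=\lambda^j\phi_jv_0/Q_0$, and therefore
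\begin{equation}\label{eq:solve}
  v_0=\frac{Q_0}{Q}\,u,\qquad \xi_j=\frac{\lambda^{j-1}\zeta^{e_j}}{Q}\,u,\qquad y=\frac NQ\,u.
\end{equation}

\emph{Eigenvalues.} The matrix $A$ is block triangular, with nilpotent blocks for the delay lines. The states of the stages span an invariant subspace, on which $A$ is the direct sum of the companion matrices. Thus $A$ has Jordan blocks of sizes $d_1,\dots,d_\mu$ at the eigenvalue $1$, and $d(A)=\nu-\mu=\iota$. Multiplying the $\psi_j$ gives $\det(zI-A)=z^{s-a}Q_0$. Since $m=b$, the factor $E$ in \eqref{eq:E} does not depend on $\lambda$, so
\begin{equation}\label{eq:char}
  \Delta=z^{s-a}Q.
\end{equation}
As $Q_0$ is a limit of Schur polynomials, the hypothesis places all eigenvalues of $A$ other than $1$ in $|z|<1$. These facts also hold for the transposed chain. By Lemma~\ref{lem:type}, the two entries of the type sum to $\iota$ for both implementations.

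\emph{Type.} Suppose $u=0$ and $v_1=\dots=v_b=0$. Then each $\xi_j^t$ is a polynomial in $t$ of degree less than $d_j$ plus a decaying term. By \eqref{eq:orders}, $N_{j-1}/\zeta^{e_j}$ vanishes at $z=1$ to order at least $d_j-1$, so $y^t$ converges from every initial state. The pole of $C(zI-A)^{-1}$ at $1$ is therefore simple, and the chain has type $(0,\iota)$. We use the chain when $p=0$.

When $v_1=\dots=v_b=0$, the input $u$ drives only the first stage. So $(zI-A)^{-1}B$ has a pole of order $d_1=k+1$ at $1$, and the transposed chain has type $(k,\iota-k)$. We use it when $p\ge1$.

\emph{Remaining properties.} For $0<\lambda\le\delta$, the closed-loop characteristic polynomial is a constant times $z^{s-a}(Q-\epsilon N)$, which is Schur. Together with $h(1,\lambda)=0$, this proves (i). If $p=0$, the proof of Lemma~\ref{lem:type} shows that $\bar x^t$ is a decaying term plus $A^tx$ for some $x\in W_A$. In this case all $d_j\le2$, and all $d_j\le1$ if $\iota=0$. This proves (ii).
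\end{proof}

\begin{remark}
When $m=b$, the transfer matrix of an implementation is a minimal realization of $h$ in the variable $\lambda$ over the field $\real(z)$. Minimal realizations are similar, so any two of these transfer matrices differ by the transformation in \cite[Remark~1]{decomp}. That transformation alone thus reaches every optimal type. In particular, type $(\iota,0)$ gives bounded signals from rest without factoring the estimator.
\end{remark}

\subsection{Healing in finite time}

The type was defined using test functions, but the chain heals for arbitrary objective functions. After finitely many steps, its iterates are exactly those of a correctly initialized run of the original algorithm.

\begin{proposition}\label{prop:heal}
Let $L$ be any diagonalizable Laplacian, and let $(\bu^t,\by^t)$ be a trajectory of the networked chain \eqref{eq:chain} with any input and any initial state. Then every implementation of $h$ on this network has a state, reachable from zero, from which the input $(\bu^t)_{t\ge s}$ produces the output $(\by^t)_{t\ge s}$. Here $s$ is the number of states of one agent in the chain.
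\end{proposition}

\begin{proof}
Diagonalize $L$ and consider one eigenvalue $\lambda$. If $\lambda\ne0$, then \eqref{eq:solve} gives $\xi_b=\lambda^{b-1}u/Q$. So $Q(\cdot,\lambda)$ divides the characteristic polynomial of the reachable part of $(A_\lambda,B_\lambda)$. By \eqref{eq:char}, the unreachable part is nilpotent, and the state at time $s$ is reachable.

If $\lambda=0$, then by time $s$ the delay lines are empty and stages $2,\dots,b$ contribute a constant to $y$. The first stage is reachable and realizes $h(\cdot,0)$, which has a pole at $1$, so every constant is a free response of that stage. The same future output is therefore produced from a reachable state.

For each eigenvalue, choose a finite input that leads from zero to the state just found. Pad these inputs with leading zeros to a common length, return to the original coordinates, and take real parts. Applying the resulting input from rest, followed by $(\bu^t)_{t\ge s}$, gives an output that ends with $(\by^t)_{t\ge s}$. This last statement depends only on $h$, so it holds for every implementation.
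\end{proof}

Any convergence guarantee on a fixed network that holds from all reachable states thus transfers to the chain from all states, with the same rate. For example, the guarantee for SVL \cite[Theorem~12]{SVL} requires one state to sum to zero over the agents, and every reachable state has this property.

\subsection{The cost of index zero}

On the test functions, the component of $\by$ along an eigenvector of $L$ is a multiple of the step response of $-\epsilon h/(1-\epsilon h)$. Let $\rho(\lambda,\epsilon)$ be the largest modulus of a pole of this map. For generic $y_i^\star$, it is the convergence rate of that component from rest.

\begin{theorem}\label{thm:slow}
For every algorithm of index zero, there is a constant $K$ such that
\[
  1-\rho(\lambda,\epsilon)\le K\,\frac{\lambda^2}{\epsilon}\qquad\text{and}\qquad 1-\rho(0,\epsilon)\le K\epsilon
  \qquad\text{for all }\lambda,\epsilon\in(0,\delta].
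\]
\end{theorem}

\begin{proof}
We use the following fact. Suppose $F(\theta,\sigma)$ is analytic near the origin, where $\sigma$ is a vector of parameters, and $F(\cdot,0)$ has a zero of finite order $k\ge1$ at $\theta=0$. Then for small $\sigma$, the function $F(\cdot,\sigma)$ has a zero with $\re\theta\ge-K_0\|\sigma\|$, for a constant $K_0$. Indeed, it has $k$ zeros inside a small fixed circle. Their sum $\frac1{2\pi\mathrm{i}}\oint\theta\,\partial_\theta F/F\,\mathrm{d}\theta$ is analytic in $\sigma$ and vanishes at $\sigma=0$, and some zero has real part at least that of their average.

Since $\iota=0$, Lemmas~\ref{lem:poles} and~\ref{lem:zeros} provide polynomials $\widetilde Q$ and $\widetilde N$ with
\[
  Q(1+\lambda\theta,\lambda)=\lambda^\nu\,\widetilde Q(\theta,\lambda),\qquad
  N(1+\lambda\theta,\lambda)=\lambda^{\nu-1}\,\widetilde N(\theta,\lambda).
\]
The polynomial $\widetilde N(\cdot,0)$ is nonzero because $\ord N_0=\nu-1$, and it vanishes at $\theta=0$ because $\zeta$ divides $N$. With $\eta=\lambda/\epsilon$ and $z=1+\lambda\theta$,
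\[
  Q-\epsilon N=\epsilon\lambda^{\nu-1}\bigl(\eta\,\widetilde Q-\widetilde N\bigr).
\]
Every root is a closed-loop pole, since $N(\cdot,\lambda)$ and $Q(\cdot,\lambda)$ have no common root. Apply the fact with $\sigma=(\eta,\lambda)$, noting that $\lambda\le\eta$. There is $\eta_0>0$ such that, whenever $\eta\le\eta_0$, some pole satisfies
\[
  |z|\ge1+\lambda\re\theta\ge1-2K_0\lambda\eta=1-2K_0\lambda^2/\epsilon.
\]

Next apply the fact to $Q-\epsilon N$ with $\theta=\zeta$ and $\sigma=(\lambda,\epsilon)$. This gives $1-\rho(\lambda,\epsilon)\le K_1(\lambda+\epsilon)$ for small $\lambda+\epsilon$, and for all $\lambda,\epsilon\in(0,\delta]$ after enlarging $K_1$. If $\eta>\eta_0$, then $\lambda+\epsilon\le(\eta_0^{-1}+\eta_0^{-2})\,\lambda^2/\epsilon$, which completes the first bound. The second follows in the same way from the function $\zeta-\epsilon\,\zeta h(z,0)$ with $\sigma=\epsilon$.
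\end{proof}

\begin{corollary}\label{cor:three}
Fix $\epsilon\in(0,\delta]$. If an algorithm has a self-healing implementation with bounded states, then $1-\rho(\lambda,\epsilon)=O(\lambda^2)$ as $\lambda\downarrow0$.
\end{corollary}

\begin{proof}
Such an implementation has type $(0,0)$, so $\iota=0$ by Theorem~\ref{thm:lower}. Now apply Theorem~\ref{thm:slow}.
\end{proof}

\begin{remark}\label{rem:step}
Scaling the gradient by a stepsize amounts to scaling $\epsilon$. Suppose an algorithm of index zero must handle the curvatures $\epsilon$ and $\kappa\epsilon\le\delta$, where $\kappa\ge1$, on a network with spectral gap $\lambda$. Then its worst-case rate $\rho$ satisfies
\[
  1-\rho\le K\min\Bigl\{\epsilon,\ \frac{\lambda^2}{\kappa\epsilon}\Bigr\}\le K\,\frac{\lambda}{\sqrt\kappa}.
\]
So it needs $\Omega(\sqrt\kappa/\lambda)$ iterations per digit even when the stepsize is tuned to the network.
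\end{remark}

\subsection{Index of known algorithms}

The following table is computed from the estimators listed in \cite{decomp}, where $\beta$ and $\gamma$ are algorithm parameters. All entries satisfy the hypothesis of Theorem~\ref{thm:upper}.

\begin{center}
\begin{tabular}{llccc}
\toprule
Algorithm & $Q$ & $\nu$ & $\mu$ & $\iota$\\
\midrule
DIGing, $\mathcal{AB}$, AugDGM & $(\zeta+\lambda)^2$ & 2&2&0\\
$\mathcal{AB}m$, $\mathcal{ABN}$ & $(\zeta+\lambda)\bigl(\zeta(z-\beta)+\lambda(z+\gamma\zeta)\bigr)$ & 2&2&0\\
EXTRA, Exact Diffusion & $\zeta^2+\lambda(z-\tfrac12)$ & 2&1&1\\
SVL & $\zeta^2+\lambda(\zeta+\beta z)$ & 2&1&1\\
\bottomrule
\end{tabular}
\end{center}

\subsubsection{Index zero}

DIGing \cite{DIGing} with stepsize $\alpha$ has $N=-\alpha\zeta$. After rescaling its states, the chain \eqref{eq:chain} becomes
\[
  \by^{t+1}=\by^t-2L\by^t-L\br^t-\alpha\,\bu^t,\qquad \br^{t+1}=\br^t+L\by^t.
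\]
This is an iteration of the Wang--Elia form \cite{wang}, whose robustness and relation to gradient tracking are studied in \cite{bin}. The roots of $Q-\epsilon N=\zeta^2+(2\lambda+\alpha\epsilon)\zeta+\lambda^2$ are real, so $1-\rho\ge\lambda^2/(2\lambda+\alpha\epsilon)$ when $2\lambda+\alpha\epsilon\le1$. Theorem~\ref{thm:slow} is therefore sharp for $\lambda\le\epsilon$, up to the constant.

The estimators of index zero in the table are exactly those that factor in \cite{decomp}. Factoring is not necessary, however. The algorithm $-\alpha\zeta/(\zeta^2+\lambda\zeta+\lambda^2)$ has index zero. Its denominator is irreducible over the reals, so its estimator is not a product of two estimators that each communicate one variable.

\subsubsection{Positive index}

Since $\iota\ge\nu-b$, every algorithm that can be implemented with one communicated variable has positive index. By Theorem~\ref{thm:lower}, the trade-off described in \cite{heal} persists for such an algorithm however many further variables are communicated.

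EXTRA \cite{EXTRA} has $Q-\epsilon N=\zeta^2+(\lambda+\alpha\epsilon)\zeta+\lambda/2$. Suppose $\lambda+\alpha\epsilon\le1$. Nonreal roots satisfy $|z|^2=1-\lambda/2-\alpha\epsilon$, and real roots satisfy $-1\le\zeta\le-\lambda/2$. In both cases, $1-\rho(\lambda,\epsilon)\ge\lambda/4$. Its implementations of types $(0,1)$ and $(1,0)$, together with the chain for DIGing, attain any two of self-healing, bounded states, and linear dependence on the gap. Corollary~\ref{cor:three} rules out all three. In the setting of Remark~\ref{rem:step} with $\kappa=1/\lambda$, EXTRA needs $O(\lambda^{-1})$ iterations per digit, while every algorithm of index zero needs $\Omega(\lambda^{-3/2})$.

Every index occurs. For $r\ge1$, consider
\[
  h(z,\lambda)=-\sum_{k=1}^r\frac{z^2-1}{\zeta^2+k\lambda(2z-1)},
\]
which is implemented by $r$ chains in parallel. For $0<r\lambda<1$, each fraction is stable, and its reciprocal has real part $k\lambda/2$ on the unit circle. Hence $\re h\le0$ on $|z|\ge1$. Together with $h(z,0)=-r\frac{z+1}{z-1}$, this verifies Definition~\ref{def:alg}. The poles are $1\pm\mathrm{i}\sqrt{k\lambda}+O(\lambda)$, so $\iota=r$.

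\section{Perspectives}

Our results divide algorithm design into two steps. The choice of $h$ fixes the iterates and the index. The choice of implementation then decides whether each unit of the index appears as an initialization constraint or as an unbounded mode.

\paragraph{Directed networks}

The expansions in Lemma~\ref{lem:poles} continue to complex $\lambda$. If $\lambda_0$ is not real and $\tau>0$ is small, then one pole in each pair $1\pm\mathrm{i}\,\omega\sqrt{\tau\lambda_0}+o(\sqrt\tau)$ lies outside the unit circle. So an algorithm whose estimator is stable on a directed three-cycle for all small uniform weights must have index zero. By Theorem~\ref{thm:slow}, it then pays the quadratic price on undirected networks.

\paragraph{Tuned and switching networks}

The constant in Theorem~\ref{thm:slow} depends on $h$, so the theorem does not restrict families whose estimator is redesigned for each spectral gap. Our results also do not cover switching networks, on which two implementations of the same $h$ can produce different iterates. Which types remain attainable when the iterates must be preserved under switching is left open.

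\end{document}
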